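\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts,fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\pconv}{\stackrel{p}{\longrightarrow}}
\newcommand{\dconv}{\stackrel{d}{\longrightarrow}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\tF}{\tilde F}
\newcommand{\tL}{\tilde\Lambda}

\begin{document}
\title{\large\textsc{Approximate Factor Models with Arbitrarily Many Weak Factors}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A factor whose squared loadings sum to $N^\alpha$ with $\alpha<1$ explains a vanishing share of a large panel, so weak factors matter in the aggregate only if they are numerous. Existing distribution theory for their principal component estimates takes the number of factors $r$ to be fixed, or of smaller order than $N^{\alpha/2}$. This paper shows that no such restriction is needed when the factors follow a linear process. With $N$ and $T$ of the same order, estimated factor contrasts and common components are asymptotically normal for every $\alpha>0$, however fast $r$ grows. Arbitrary factor paths require $r=o(N^\alpha)$, and the confidence ellipsoid for all factors requires $r=o(N^{2\alpha})$. Both rates are sharp. The errors may be non-Gaussian and dependent over time and across units, and the eigenvalues may be tied or of different orders.
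\end{abstract}

JEL Classification: C30, C38

Keywords: principal components, weak loadings, diverging number of factors, local factors.

\newpage
\section{Introduction}

The large sample theory of principal components (PC) in Stock and Watson (2002), Bai and Ng (2002) and Bai (2003) concerns $N$ series observed for $T$ periods and driven by a fixed number $r$ of pervasive factors. If $\Lambda$ is the matrix of loadings, pervasiveness means that the eigenvalues of $\Lambda'\Lambda$ are of order $N$. Onatski (2012) shows that PC fails when they are bounded. Bai and Ng (2023) study the range in between, where the smallest eigenvalue is of order $N^\alpha$, and prove asymptotic normality for $\alpha>1/2$. For the factor estimates with $N\asymp T$, Choi and Yuan (2024) lower the threshold to $1/3$ when the errors are dependent in both dimensions. Fan, Yan and Zheng (2024) reach eigenvalues of polylogarithmic size when the errors are serially independent.

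These are results about a few factors. Only the last allows $r$ to grow, and it needs $r=o(N^{\alpha/2}/\log^{3/2}N)$. But $r$ factors of strength $N^\alpha$ account for a share of order $rN^{\alpha-1}$ of the variance of the data. A panel made up of industries with $N^\alpha$ firms each has $N^{1-\alpha}$ industry factors, and the available theory covers it only if $\alpha>2/3$.

In this paper, the number of factors is left free. Our main result is that if the factors follow a linear process, the PC estimate of any linear combination of them is asymptotically equivalent to the estimate based on known loadings as soon as
\[
\frac{N+T}{TN^{\alpha/2}}\rightarrow0 .
\]
This condition is already necessary when there is one factor. It contains no $r$, no logarithm, no eigenvalue gap and no condition number, and $r$ may be proportional to $\min(N,T)$. The same condition gives asymptotic normality of the common component when the leverages of the units are balanced. The errors need eight moments and can be correlated in both dimensions without a Kronecker structure.

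The number of factors does matter for two other tasks, and we find the exact rate for each. One is inference for an arbitrary, possibly nonrandom, factor path. The other is joint inference on all $r$ factors. For $N\asymp T$ the conditions are as follows.
\begin{center}
\begin{tabular}{l|l|l}\hline
& admissible $r$ & when $r\asymp N^{1-\alpha}$\\ \hline
Fan, Yan and Zheng (2024) & $o(N^{\alpha/2}/\log^{3/2}N)$ & $\alpha>2/3$\\ \hline
Contrasts, arbitrary factors & $o(N^{\alpha})$, sharp & $\alpha>1/2$\\
Confidence ellipsoid, arbitrary factors & $o(N^{2\alpha})$, sharp & $\alpha>1/3$\\
Contrasts, linear factors & no restriction & $\alpha>0$\\ \hline
\end{tabular}
\end{center}

With many factors, the weakest ones may be too weak to extract. We show that they can be left out. Inference on the leading factors remains valid as long as these are of larger order than the omitted ones, no matter how many are omitted.

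Section 2 gives the assumptions and a series expansion of the estimator. Section 3 bounds the errors in the factors, the loadings and the common component. Section 4 contains the distribution theory and shows that the conditions are sharp. Section 5 treats omitted factors and discusses related work. The longer proofs are in the Appendix.

We write $\|A\|$ for the spectral norm, which is the Euclidean norm for vectors, and $\|A\|_F$ for the Frobenius norm. The symmetric dilation of $A$ is $\cD(A)=\left(\begin{smallmatrix}0&A\\A'&0\end{smallmatrix}\right)$. Limits are taken as $N,T\to\infty$, and $M$ is a constant that does not depend on $N$, $T$ or $r$.

\section{The Econometric Setup}

The $T\times N$ panel is
\[
X=C+e,\qquad C=F\Lambda',
\]
where $F$ has rows $F_t'$, and $\Lambda$ is nonrandom of rank $r$ with rows $\Lambda_i'$. The letters $s,t$ always refer to periods and $i,j$ to units. Thus $e_t\in\mathbb R^N$ collects the errors $e_{it}$ of one period, and $e_i\in\mathbb R^T$ those of one unit. All parameters, including $r$, may change with $(N,T)$. Let $\tilde U$ and $\tilde V$ hold the $r$ leading left and right singular vectors of $X$. The PC estimates are
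\[
\tF=\sqrt T\,\tilde U,\qquad \tL=X'\tF/T,\qquad \tilde C=\tF\tL'.
\]
The true spaces have orthonormal bases $U=F(F'F)^{-1/2}$ and $V=\Lambda(\Lambda'\Lambda)^{-1/2}$, with rows $U_t'$ and $V_i'$. Let $\mu$ be the smallest eigenvalue of $\Lambda'\Lambda$, so that $\mu\asymp N^\alpha$ in the notation above. Define
\[
n=N+T,\qquad \delta=\sqrt{\frac{n}{T\mu}},\qquad \eps=\frac{n}{T\sqrt\mu}=\delta\sqrt{\frac nT}.
\]

\subsection{Many Weak Factors}

Call a random matrix {\em linear} if it has two properties. First, it equals $\sum_{h\ge1}\xi_hA_h$, where the $A_h$ are nonrandom and the $\xi_h$ are independent with mean zero, variance one and $E\xi_h^8\le M$. Second, the covariance matrix of its vectorization has spectral norm at most $M$.

\paragraph{Assumption A1:} (i) $e$ is linear and independent of $F$. (ii) With $\Gamma_{ts}=E(e_te_s')$ and $\Phi_{ij}=E(e_ie_j')$, we have $\max_t\sum_s\|\Gamma_{ts}\|\le M$ and $\max_i\sum_j\|\Phi_{ij}\|\le M$. (iii) $\|e\|=O_p(\sqrt n)$.

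\paragraph{Assumption A2:} $\max_tE\|F_t\|^2\le Mr$, and both $\|F'F/T\|$ and $\|(F'F/T)^{-1}\|$ are $O_p(1)$.

\paragraph{Assumption A3:} $\delta\to0$.

\bigskip
We refer to these as Assumption A. Stationarity is not required. Part (ii) of A1 holds if $|E(e_{it}e_{js})|\le c_{ij}d_{ts}$ for symmetric arrays with bounded row sums. Part (iii) is also assumed by Bai and Ng (2023), and it follows from (i) when the $\xi_h$ are uniformly sub-Gaussian. Assumption A2 allows nonrandom factors. For independent standard normal factors it holds whenever $\limsup r/T<1$. Assumption A3 is the consistency condition of Bai and Ng (2023), namely $\alpha>0$ and $N^{1-\alpha}/T\to0$. Nothing is assumed about the other eigenvalues of $\Lambda'\Lambda$.

The results that are free of $r$ use one more condition.

\paragraph{Assumption B:} $F$ is linear.

\bigskip
This covers vector moving averages $F_t=\sum_{m}\Theta_m\eta_{t-m}$ with $\sum_m\|\Theta_m\|$ bounded, when the shocks have independent standardized coordinates with bounded eighth moments. To state the two cases together, we put
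\[
\kappa=1\ \text{ if Assumption B holds},\qquad \kappa=\sqrt r\ \text{ otherwise}.
\]

The precision of an individual estimate depends on leverage. Let $k$ and $l$ range over the $n$ periods and units, with the periods listed first, and let $\iota_k$ be the corresponding unit vector. Put $b_t=\|F_t\|/\sqrt T$ and $b_i=\|V_i\|$. Let $\pi$ be the $n\times n$ block diagonal matrix with entries $\pi_{ts}=\|\Gamma_{ts}\|/M$ and $\pi_{ij}=\|\Phi_{ij}\|/M$. The vector of {\em local leverages} is $\ell=\sum_{m\ge0}2^{-m}\pi^mb$. Because the row sums of $\pi$ are at most one,
\begin{equation}\label{eq:ell}
b_k\le\ell_k,\qquad \sum_l\pi_{kl}\ell_l\le2\ell_k,\qquad \ell_i\le2\max_jb_j,\qquad E\ell_t^2\le4Mr/T.
\end{equation}
The $\ell_i$ are nonrandom. If the errors are uncorrelated across units, then $\ell_i\le2b_i$. If $\max_j\|\Lambda_j\|\le M$, then $\ell_i\le2M/\sqrt\mu$.

\subsection{Useful Identities and a Series Expansion}

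We use two of the rotation matrices in Bai and Ng (2023), $H_3=(\tF'F/T)^{-1}$ and $H_4=\Lambda'\tL(\tL'\tL)^{-1}$. When many eigenvalues are close together, a given column of $\tF$ need not estimate any fixed combination of the factors. We therefore express the errors in the coordinates of the true model:
\[
Z_t=(\Lambda'\Lambda)^{1/2}(H_4'^{-1}\tF_t-F_t),\qquad Z_i=(F'F)^{1/2}(H_3\tL_i-\Lambda_i).
\]
Least squares with $\Lambda$ known, or with $F$ known, would give the errors
\[
Z_t^\circ=V'e_t,\qquad Z_i^\circ=U'e_i .
\]
Substituting the model into $\tF=X\tL(\tL'\tL)^{-1}$ and $\tL=X'\tF/T$ gives $\tF_t-H_4'F_t=(\tL'\tL)^{-1}\tL'e_t$ and $\tL_i-H_3^{-1}\Lambda_i=\tF'e_i/T$. Hence
\begin{equation}\label{eq:exact}
Z_t=\check V'e_t,\quad Z_i=\check U'e_i,\qquad\text{where }\check V=\tilde V(V'\tilde V)^{-1},\quad \check U=\tilde U(U'\tilde U)^{-1}.
\end{equation}

To expand these matrices, let $G=\diag(U,V)$ and $\tilde P=\diag(\tilde U\tilde U',\tilde V\tilde V')$, and define
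\[
Y=\frac{\cD(e)}{\sqrt n},\qquad P=GG',\qquad S=\sqrt{T\mu}\;\cD\big(F(F'F)^{-1}(\Lambda'\Lambda)^{-1}\Lambda'\big),\qquad Q=I_n-P.
\]
The matrix $S$ is the Moore--Penrose inverse of $\cD(C)/\sqrt{T\mu}$. For $K\ge1$, let $\Omega_K$ be the event that $\|Y\|\le K$ and all singular values of $F/\sqrt T$ lie in $[1/K,K]$. On this event $\|S\|\le K$. Under Assumption A, its limiting probability can be made as close to one as desired by taking $K$ large.

A {\em word} is a finite product of the letters $Y$, $P$ and $S$. A {\em remainder series} is an expression $\sum_{m\ge1}\delta^mR_m$ in which $R_m$ is a signed sum of at most $c_0^m$ words, each of length at most $c_0m$ and each containing $S$. Neither $c_0$ nor the list of words depends on the model. We write $\cR$ for any such series. The class is closed under sums, products, multiplication by a fixed word, and the map $\cR\mapsto\sum_{d\ge1}\cR^d$.

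\begin{lemma}\label{lem:series}
On $\Omega_K$, for $\delta$ below a constant that depends only on $K$, the inverses in (\ref{eq:exact}) exist and
\begin{itemize}
\item[i.] $\tilde P=P+\delta(QYS+SYQ)+\delta\cR$;
\item[ii.] $\diag(\check U,\check V)=(I_n+\delta QYS+\delta\cR)G$;
\item[iii.] $\cD(X-\tilde C)/\sqrt n=QYQ+\cR$.
\end{itemize}
\end{lemma}

This is the perturbation series of Kato (1966), in a form close to that of Xia (2021). Moon and Weidner (2017) use Kato's series in panel regressions. Its advantage here is that the strengths enter only through $S$, so large or tied eigenvalues do no harm.

\section{Errors in the Individual Estimates}

Lemma \ref{lem:series} reduces the problem to bounding rows and entries of a remainder series. The trivial bound is $O_p(\delta)$. The next lemma improves it for all orders of the series at once.

\begin{lemma}\label{lem:key}
Suppose that Assumption A holds, and let $a$ be a unit vector that depends on $F$ only. Put $\rho_k=\ell_k+\sqrt{r/n}$. For every remainder series,
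\begin{itemize}
\item[i.] $\iota_k'\cR Ga=O_p(\delta(\ell_k+n^{-1/2}))$;
\item[ii.] $\|\iota_k'\cR\|=O_p(\delta\rho_k)$ and $\iota_k'\cR\iota_l=O_p(\delta\rho_k\rho_l)$.
\end{itemize}
If Assumption B also holds, and $v$ is a nonrandom unit vector whose first $T$ entries are zero, then
\begin{itemize}
\item[iii.] $\iota_t'\cR v=O_p(\delta T^{-1/2})$;
\item[iv.] $\iota_t'\cR\iota_i=O_p\big(\delta T^{-1/2}(\ell_i+\sqrt{r/T})\big)$.
\end{itemize}
\end{lemma}

Since $\rho_t=O_p(\sqrt{r/T})$, the last two parts save a factor of $\sqrt r$. They come from treating a word as a function of the innovations in $F$ and $e$ jointly. Its variance is controlled by derivatives whose size does not depend on $r$. Its mean would be zero for Gaussian innovations, because the relevant block of every word changes sign with $(F,e)$. The same derivatives bound the effect of non-normality.

\subsection{The Factors and the Loadings}

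Row $t$ of $\sqrt n\,Y$ is $(0,e_t')$ and row $i$ is $(e_i',0)$. By (\ref{eq:exact}) and Lemma \ref{lem:series}(ii), $(Z_k-Z_k^\circ)'$ is therefore a block of $\sqrt n\,\iota_k'Y\cR G$, and $Y\cR$ is again a remainder series. For $k=t$ we apply parts (ii) and (iii) of Lemma \ref{lem:key}, the latter with $v=(0,a'V')'$. For $k=i$ we apply part (i). Since $\delta\sqrt{n/T}=\eps$, we obtain the following.

\begin{proposition}\label{prop:FL}
Under Assumption A,
\begin{itemize}
\item[i.] $\|Z_t-Z_t^\circ\|=O_p(\eps\sqrt r)$;
\item[ii.] $a'(Z_t-Z_t^\circ)=O_p(\eps)$ for every nonrandom unit vector $a$, if Assumption B holds;
\item[iii.] $a'(Z_i-Z_i^\circ)=O_p(\delta+\delta\sqrt n\,\ell_i)$ for every unit vector $a$ that depends on $F$ only.
\end{itemize}
\end{proposition}

A contrast $\gamma'F_t$ corresponds to $a\propto(\Lambda'\Lambda)^{-1/2}\gamma$, and a contrast $\gamma'\Lambda_i$ to $a\propto(F'F)^{-1/2}\gamma$. Each remainder is thus measured against the standard error of its own contrast, whether that contrast involves strong factors, weak ones or both.

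\subsection{The Common Component}

We have $\tilde C-C=e-(X-\tilde C)$. By Lemma \ref{lem:series}(iii), its leading term is $e-(I_T-UU')e(I_N-VV')$, with entries
\[
Z_{it}^\circ=V_i'V'e_t+U_t'U'e_i-U_t'U'eVV_i .
\]
What is left is $-\sqrt n\,\iota_t'\cR\iota_i$, which is bounded by parts (ii) and (iv) of Lemma \ref{lem:key}.

\begin{proposition}\label{prop:C}
Under Assumption A,
\[
\tilde C_{it}-C_{it}=Z_{it}^\circ+O_p\big(\kappa\eps(\ell_i+\sqrt{r/T})\big).
\]
\end{proposition}

\section{Distribution Theory}

Given $F$, the leading terms are linear forms in $e$. As is usual, we assume that they obey a central limit theorem. Let $a$ be as in parts (ii) and (iii) of Proposition \ref{prop:FL} for the factors and the loadings respectively, and let $\sigma_{it}^2=\Var(Z_{it}^\circ\mid F)$.

\paragraph{Assumption C:} (i) The covariance matrix of $\mathrm{vec}(e)$ has no eigenvalue below $1/M$. (ii) Each of $a'Z_t^\circ$, $a'Z_i^\circ$ and $Z_{it}^\circ$, divided by its standard deviation given $F$, converges in distribution to $\cN(0,1)$. (iii) $r/\|F_t\|^2=O_p(1)$.

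\bigskip
Given (i), part (ii) is automatic for Gaussian errors. By Lyapunov's theorem it also holds if $\max_i\|V_i\|+\max_t\|U_t\|\pconv0$ and the absolute entries of each coefficient matrix $A_h$ of $e$ sum to at most $M$. Part (iii) is used only for the common component.

The coefficients of $e$ in $Z_{it}^\circ$ have sum of squares $1-(1-b_i^2)(1-\|U_t\|^2)$. It follows that
\begin{equation}\label{eq:sigma}
\sigma_{it}^2\ge\max(b_i^2,\|U_t\|^2)/M,\qquad b_i+\sqrt{r/T}=O_p(\sigma_{it}).
\end{equation}
Together with Propositions \ref{prop:FL} and \ref{prop:C}, this proves the main result.

\begin{proposition}\label{prop:clt}
Suppose that Assumptions A and C hold, and recall that $\kappa=1$ under Assumption B.
\begin{itemize}
\item[i.] If $\kappa\eps\to0$, then $a'Z_t/\sqrt{a'V'\Gamma_{tt}Va}\dconv\cN(0,1)$.
\item[ii.] If $\delta\sqrt n\,\ell_i\to0$, then $a'Z_i/\sqrt{a'U'\Phi_{ii}Ua}\dconv\cN(0,1)$.
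\item[iii.] If $\kappa\eps\to0$ and $\kappa\eps\ell_i=o(b_i+\sqrt{r/T})$, then $(\tilde C_{it}-C_{it})/\sigma_{it}\dconv\cN(0,1)$.
\end{itemize}
\end{proposition}

Under Assumption B with $N=O(T)$, part (i) asks only that $\mu\to\infty$. So does part (iii), provided that $\ell_i=O(b_i+\sqrt{r/T})$. This proviso holds if the errors are uncorrelated across units, or if $b_i$ is of the same order as $\max_jb_j$. In the industry example, $b_j^2\asymp N^{-\alpha}$ for all $j$, and every $\alpha>0$ is covered.

The condition for the loadings depends on leverage. If the $\|\Lambda_j\|$ are bounded, it is implied by $\sqrt T/N^\alpha\to0$ and $N^{1-\alpha}/\sqrt T\to0$, as is the second condition in (iii). These rates are in Assumption C$'$ of Bai and Ng (2023), whose further requirement $N^{3/2-\alpha}/T\to0$ implies $\eps\to0$. Their rate conditions therefore suffice for all three parts when $r$ is fixed, and for any $r$ under Assumption B. Part (iii) also covers heterogeneous strengths, a case in which they show only consistency of $\tilde C_{it}$.

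The standard error of $\tilde C_{it}$ can be computed without knowing the strengths. Suppose that the conditions of (iii) hold, that $\ell_i\to0$, and that $\hat\Gamma$ and $\hat\Phi$ are consistent for $\Gamma_{tt}$ and $\Phi_{ii}$ in spectral norm. Then $\sigma_{it}^2$ may be replaced by
\[
\tilde V_i'\tilde V'\hat\Gamma\tilde V\tilde V_i+\tilde U_t'\tilde U'\hat\Phi\tilde U\tilde U_t .
\]
To see this, note that the third term of $Z_{it}^\circ$ has conditional variance at most $Mb_i^2\|U_t\|^2$. The covariance of the first two is at most $\sum_jb_ib_j\|\Phi_{ij}\|\|U_t\|\le2Mb_i\ell_i\|U_t\|$ in absolute value. Both are $o(\sigma_{it}^2)$ by (\ref{eq:sigma}). Moreover, $\|\iota_k'(\tilde P-P)\|=O_p(\delta\rho_k)=o_p(\sigma_{it})$ for $k=i,t$ by Lemma \ref{lem:key}(ii). Constructing $\hat\Gamma$ and $\hat\Phi$ requires more structure on the errors, as it does for fixed $r$, and is not pursued here.

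\subsection{Implications for Joint Inference}

The usual confidence ellipsoid for $H_4'F_t$ is based on the Wald statistic
\[
J_t=(\tF_t-H_4'F_t)'\,\tL'\tL(\tL'\Gamma_{tt}\tL)^{-1}\tL'\tL\,(\tF_t-H_4'F_t)=Z_t'(\check V'\Gamma_{tt}\check V)^{-1}Z_t .
\]
With known loadings it would be $J_t^\circ=Z_t^{\circ\prime}(V'\Gamma_{tt}V)^{-1}Z_t^\circ$, which is $\chi^2_r$ for Gaussian errors. The difference must be $o_p(\sqrt r)$. Proposition \ref{prop:FL}(i) alone bounds it by $O_p(\eps r+\eps^2r)$. However, the first order term is odd in $e$, and the Appendix shows that it is smaller than this by a factor of $\sqrt r$.

\begin{proposition}\label{prop:wald}
Under Assumptions A and C(i), $J_t-J_t^\circ=O_p(\eps\sqrt r+\eps^2r)$. If $r\eps^4\to0$, then $(J_t-r)/\sqrt{2r}$ and $(J_t^\circ-r)/\sqrt{2r}$ differ by $o_p(1)$. In that case $\chi_r^2$ critical values give asymptotically correct coverage for Gaussian errors.
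\end{proposition}

\subsection{Sharpness of the Conditions}

The three conditions $\eps\to0$, $r\eps^2\to0$ and $r\eps^4\to0$ cannot be relaxed, even in the simplest designs.

\begin{proposition}\label{prop:sharp}
Suppose that Assumption A holds, the $e_{it}$ are iid $\cN(0,1)$, and $\Lambda'\Lambda=\mu I_r$.
\begin{itemize}
\item[i.] If $r=1$, the $F_t$ are iid $\cN(0,1)$ and $\eps\to c\in(0,\infty)$, then $Z_t\dconv\cN(0,1+c^2)$.
\end{itemize}
Next let $N=T$, $r\to\infty$, $r/N\to0$, $\|F'F/T-I_r\|\pconv0$ and $\|F_t\|^2/r\pconv1$.
\begin{itemize}
\item[ii.] If $r/\mu\to c\in(0,\infty)$ and $a=F_t/\|F_t\|$, then $a'Z_t\dconv\cN(\sqrt c,1)$.
\item[iii.] If $r/\mu^2\to c\in(0,\infty)$, then $(J_t-r)/\sqrt{2r}\dconv\cN(3\sqrt{c/2},1)$.
\end{itemize}
\end{proposition}

Part (ii) explains the role of Assumption B. The bias of $Z_t$ has length of order $\eps\sqrt r$ and points along $F_t$. If $F$ is nonrandom, this is a fixed direction, and the corresponding contrast is biased. If $F$ is linear, the direction is random, and a fixed contrast picks up only a fraction $r^{-1/2}$ of the bias. Part (iii) applies to Gaussian factors, so Assumption B does not help the ellipsoid. These statements concern PC with the rotation $H_4$ and are not lower bounds for all estimators.

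\section{Heterogeneous $\alpha$ and Omitted Factors}

So far the strengths were free to differ, but the weakest had to diverge and all $r$ factors were extracted. We now drop both requirements. After an orthogonal rotation, which preserves A2 and B, we may take $\Lambda'\Lambda=\diag(\mu_1,\ldots,\mu_r)$ with $\mu_1\ge\cdots\ge\mu_r$. Partition $\Lambda=(\Lambda_{(1)},\Lambda_{(2)})$ and $F=(F_{(1)},F_{(2)})$, where the first blocks have $r_1<r$ columns.

Let $\tF$ and $\tL$ now be computed with $r_1$ components. Then $H=\Lambda'\tL(\tL'\tL)^{-1}$ is $r\times r_1$, and $\tF_t$ estimates the $r_1$ combinations $H'F_t$. With $H_{(1)}$ the top $r_1$ rows of $H$, put
\[
Z_t^{(1)}=(\Lambda_{(1)}'\Lambda_{(1)})^{1/2}H_{(1)}'^{-1}(\tF_t-H'F_t),\qquad V_{(1)}=\Lambda_{(1)}(\Lambda_{(1)}'\Lambda_{(1)})^{-1/2}.
\]

\begin{proposition}\label{prop:omit}
Suppose that Assumptions A1, A2 and B hold, and that
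\[
\eps_1=\frac nT\sqrt{\frac{1+\mu_{r_1+1}}{\mu_{r_1}}}\to0 .
\]
Then $a'Z_t^{(1)}=a'V_{(1)}'e_t+O_p(\eps_1)$ for every nonrandom unit vector $a$.
\end{proposition}

Asymptotic normality follows as in Proposition \ref{prop:clt}(i). If $N=O(T)$ and $\mu_m\asymp N^{\alpha_m}$ with $\alpha_m\ge0$, the condition is just $\alpha_{r_1}>\alpha_{r_1+1}$. The omitted factors may be numerous, correlated with the retained ones, and too weak to detect. In comparison, normality in Bai and Ng (2023) requires $\alpha_r>1/2$, and Freyaldenhoven (2022) recovers the factors with exponent above $1/2$.

It remains to place the results in the literature. Jiang, Uematsu and Yamagata (2023), Choi and Yuan (2024) and Zhang, Barigozzi and Cho (2026) keep $r$ fixed. Li, Li and Shi (2017) let it grow, with the aim of estimating it. Xia (2021) obtains a normal limit for the distance between the estimated and true subspaces, with iid Gaussian errors and $r=o(n^{1/3})$. Lyu and Yuan (2025) study weighted PC with Kronecker errors, under signal conditions that involve $r$ and the condition number.

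Closest to this paper is Fan, Yan and Zheng (2024). In our notation, their Corollary 2 needs $r\eps\log^{3/2}n\to0$ and $r^2\log^4n=o(T)$, with sub-Gaussian data that are independent over time. Our conditions are $\eps\to0$ or $r^{1/2}\eps\to0$ for contrasts, and $r^{1/4}\eps\to0$ for the ellipsoid. Their results are stronger in other respects. The expansions are uniform over rows, the normal approximation covers all convex sets, and A1(ii) is not needed for the factors. Our linear errors, independent of the factors, are also more specific than the high level conditions of Bai and Ng (2023).

\section{Conclusion}

Weak factors can explain a sizable part of a panel only when there are many of them. This paper shows that PC inference on a factor contrast or a common component is then valid under the same strength condition as with a single factor, provided that the factors follow a linear process. With $N\asymp T$, the number of factors becomes binding at order $N^\alpha$ for the least favorable factor path, and at order $N^{2\alpha}$ for the joint ellipsoid. Whether a bias correction can move these two thresholds when the dependence in the errors is unknown is left open.

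\newpage
\section*{Appendix}
\setcounter{lemma}{0}
\setcounter{equation}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\theequation}{A\arabic{equation}}

The proofs use the Efron--Stein inequality and Gaussian concentration (Boucheron, Lugosi and Massart, 2013), and Lindeberg's replacement method (see Chatterjee, 2006). Fourier representations of matrix functions and Gaussian integration by parts are standard in random matrix theory, as in Lytova and Pastur (2009). Bounds on bilinear forms such as those in Lemma \ref{lem:key} are in the spirit of the isotropic estimates of Knowles and Yin (2013).

\section*{Proof of Results in Section 2}

\paragraph{Proof of Lemma \ref{lem:series}.}
Let $D_0=\cD(C)/\sqrt{T\mu}$, so that $\cD(X)/\sqrt{T\mu}=D_0+\delta Y$. On $\Omega_K$ the nonzero eigenvalues of $D_0$ have modulus at least $1/K$. On the circle $|z|=1/(2K)$,
\[
(z-D_0)^{-1}=\sum_{d\ge0}z^{d-1}S_d,\qquad S_0=Q,\quad S_d=-S^d\ \ (d\ge1),
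\]
and this matrix has norm at most $2K$. Let $\delta\le1/(4K^2)$. Then the Neumann series for $(z-D_0-\delta Y)^{-1}$ converges on the circle. By Weyl's inequality, the eigenvalues of $D_0+\delta Y$ outside the circle are exactly the $2r$ that come from the leading singular values of $X$. Integrating the series against $1$ and against $z$ gives
\begin{align}
I_n-\tilde P&=\sum_{m\ge0}\delta^m\sum_{d_0+\cdots+d_m=m}S_{d_0}YS_{d_1}\cdots YS_{d_m},\label{eq:kato}\\
\delta\,\cD(X-\tilde C)/\sqrt n&=\sum_{m\ge1}\delta^m\sum_{d_0+\cdots+d_m=m-1}S_{d_0}YS_{d_1}\cdots YS_{d_m}.\nonumber
\end{align}
Each inner sum has at most $4^m$ terms. Writing $Q=I_n-P$ yields (i) and (iii).

For (ii), let $\Delta=\tilde P-P$, which has norm below one for small $\delta$. Then $G'\tilde PG=I+G'\Delta G$ is invertible, and
\[
\diag(\check U,\check V)=\tilde PG(G'\tilde PG)^{-1}=G+Q\Delta\sum_{d\ge0}(-P\Delta)^dG .
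\]
Now insert (i) and use $QS=0$. $\Box$

\section*{Proof of Results in Section 3}

We may assume $M\ge105$, the eighth moment of $\cN(0,1)$. Fix $K\ge1+\sqrt{2M}$. Constants $c,c_1$ below depend only on $M$ and $K$.

\paragraph{Smoothed words.}
We first replace the letters by bounded smooth functions of the data. Choose odd functions $\varphi,\psi\in C_c^\infty(\mathbb R)$ with $\varphi(x)=x$ on $[-K,K]$ and $\psi(x)=1/x$ on $[1/K,K]$. An odd function of a dilation is a dilation. With $f=F/\sqrt T$, we can thus define $f_\varphi$ and $f_\psi$ by $\varphi(\cD(f))=\cD(f_\varphi)$ and $\psi(\cD(f))=\cD(f_\psi)$. Let $\Lambda_*=\sqrt\mu\,\Lambda(\Lambda'\Lambda)^{-1}$. The smoothed letters are
\[
\bar Y=\varphi(Y),\qquad \bar P=\diag(f_\psi f_\varphi',VV'),\qquad \bar S=\cD(f_\psi\Lambda_*').
\]
They are symmetric, have norm at most $c$ for all values of the data, and equal $Y,P,S$ on $\Omega_K$. Moreover,
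\begin{equation}\label{eq:split}
\bar S=G_1G_2',\qquad G_1=\begin{pmatrix}f_\psi&0\\0&\Lambda_*\end{pmatrix},\qquad G_2=\begin{pmatrix}0&f_\psi\\ \Lambda_*&0\end{pmatrix}.
\end{equation}
Since $\psi(x)/x$ is bounded, $f_\psi$ is $f$ times an $r\times r$ matrix of norm at most $c$. Hence row $k$ of each of $\bar P,\bar S,G_1,G_2$ has norm at most $cb_k$.

We regard a smoothed word as a function of the innovations $\xi$ in one of two settings.
\begin{itemize}
\item[(I)] $F$ is held fixed, $e=\sum_h\xi_hA_h$, and $\nu=n^{-1/2}$. Put $w_h=\|A_h\|_F/\sqrt{Mn}$.
\item[(II)] Assumption B holds, and $\xi$ lists two independent sets of innovations, one for $e$ and one for $F$. Padding with zero matrices, write $e=\sum_h\xi_hA_h$ and $F=\sum_h\xi_hA_h^F$. Put $\nu=T^{-1/2}$ and $w_h=\max(\|A_h\|_F/\sqrt{Mn},\|A_h^F\|_F/\sqrt{MT})$.
\end{itemize}
Linearity gives $\|A_h\|_F^2\le M$ and $\sum_h\|A_h\|_F^2\le MNT$. The same holds for $A_h^F$, with $Tr$ in place of $NT$. As $r\le T$, in both settings
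\begin{equation}\label{eq:w}
w_h\le\nu\le1,\qquad \sum_hw_h^2\le3\nu^{-2}.
\end{equation}

Suppose for now that there are finitely many innovations, and write $\partial_h=\partial/\partial\xi_h$. A smooth matrix function $W$ of $\xi$ is {\em $L$-regular} if $W$ and $W'$ satisfy the following at every $\xi$ and for all complex unit vectors $u,v$:
\begin{align*}
&\text{(R1)}\quad \|\partial_h^dW\|\le Lw_h^d &&(0\le d\le6),\\
&\text{(R2)}\quad \textstyle\sum_h|u'(\partial_hW)v|^2\le L^2\nu^2,\\
&\text{(R3)}\quad \textstyle\sum_h\|(\partial_h^dW)v\|^2\le L^2\nu^{2d-2}&&(1\le d\le6),\\
&\text{(R4)}\quad \textstyle\sum_h|u'(\partial_h^dW)v|\le L\nu^{d-2}&&(2\le d\le6).
\end{align*}

\begin{lemma}\label{lem:reg}
The product of an $L_1$-regular and an $L_2$-regular function is $64L_1L_2$-regular. In either setting, a smoothed word of length $m$ is $c^m$-regular.
\end{lemma}

\paragraph{Proof.}
By Leibniz's rule, $\partial_h^d(W_1W_2)$ is a sum of $2^d$ terms $(\partial_h^{d_1}W_1)(\partial_h^{d_2}W_2)$ with $d_1+d_2=d$. Each satisfies (R1) with constant $L_1L_2$. If $d_1=0$ or $d_2=0$, the undifferentiated factor does not depend on $h$, so (R2)--(R4) carry over from the other factor. If $d_1,d_2\ge1$, then (R3) follows from (R1) for $W_1$ and (R3) for $W_2$. In the same case, (R4) follows from the Cauchy--Schwarz inequality and (R3) for $W_1'$ and $W_2$. This proves the first claim.

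Let $D=\sum_h\xi_hD_h$ stand for $Y$ or, in setting (II), for $\cD(f)$. The covariance bound shows that $\sum_h|u'D_hv|^2$ is at most $M/n$ in the first case and $M/T$ in the second. The dimensions are $n$ and $T+r\le2T$. Summing over a basis of vectors $u$ gives the last of the three bounds
\[
\|D_h\|\le cw_h,\qquad \sum_h|u'D_hv|^2\le c\nu^2,\qquad \sum_h\|D_hv\|^2\le c .
\]
By Duhamel's formula, $\partial_h^d\exp(\mathrm i\tau D)$ is $(\mathrm i\tau)^d$ times an average of products $O_0D_hO_1\cdots D_hO_d$. The matrices $O_0,\ldots,O_d$ are unitary and do not depend on $h$. The first two bounds give (R1) and (R2). The third gives (R3) when applied to the last $D_h$, and (R4) when applied to the first and the last. So $\exp(\mathrm i\tau D)$ is $c(1+|\tau|)^6$-regular.

Conditions (R1)--(R4) are bounds on seminorms, and $\varphi,\psi$ have rapidly decreasing Fourier transforms. Hence $\varphi(D)$ and $\psi(D)$ are $c$-regular. The smoothed letters are obtained from these by taking blocks, transposes, sums and products with each other and with constant matrices of bounded norm. $\Box$

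\bigskip
For $\theta\in[0,1]$, let $E_\theta$ and $\Var_\theta$ refer to the law in which each $\xi_h$ is independently replaced, with probability $\theta$, by a standard normal variable. Thus $E_0$ is the true law and $E_1$ is Gaussian. The covariances of the data do not depend on $\theta$.

\begin{lemma}\label{lem:compare}
Let $W,W_1,W_2$ be real and $L$-regular with $L\ge1$, where $W_1$ and $W_2$ have the same number of rows, at most $2r$. Let $u,v$ be fixed real unit vectors. Consider either
\begin{itemize}
\item[(a)] $g=u'Wv$ and $\beta=L\nu$, or
\item[(b)] $g=p'q$ with $p=W_1u$, $q=W_2v$, and $\beta=L^2\nu(\|p\|+\|q\|+\nu\sqrt r)$.
\end{itemize}
Then $\Var_\theta\,g\le cE_\theta\beta^2$ and $|E_\theta g-E_1g|\le c\int_0^1E_{\theta'}\beta\,d\theta'$ for every $\theta$.
\end{lemma}

\paragraph{Proof.}
We first show that at every $\xi$,
\begin{equation}\label{eq:deriv}
\sum_h|\partial_h^dg|^2\le c\beta^2\quad(d=1,2,3),\qquad \sum_h|\partial_h^dg|\le c\beta\quad(d=3,4,5).
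\end{equation}
In case (a) this follows from (R2)--(R4). In case (b), the same conditions handle the Leibniz terms $p'\partial_h^dq$ and $q'\partial_h^dp$, with $L\nu\|p\|$ and $L\nu\|q\|$ in place of $L\nu$. The remaining terms are $(\partial_h^{d_1}p)'\partial_h^{d_2}q$ with $d_1,d_2\ge1$. We have
\[
\sum_h\|\partial_h^{d_2}q\|^2\le2rL^2\nu^2,
\]
by (R2) applied to each row if $d_2=1$, and by (R3) otherwise. The same holds for $p$. Since $\|\partial_h^{d_1}p\|\le L\nu$, the first bound in (\ref{eq:deriv}) follows. For the second, one of the orders is at least two, say $d_1$. Then $\sum_h\|\partial_h^{d_1}p\|^2\le L^2\nu^2$ by (R3), and the Cauchy--Schwarz inequality applies.

By (R1), $|\partial_h^dg|\le cL_*w_h^d$ everywhere, with $L_*=L$ in case (a) and $L_*=L^2$ in case (b). In both cases $L_*\nu^2\le\beta$. Also, $\sum_hw_h^6\le3\nu^2$ and $\sum_hw_h^8\le3\nu^4$ by (\ref{eq:w}).

Hold all coordinates but the $h$-th fixed. Let $v_h$ be the variance of $g$ over that coordinate under $E_\theta$. Let $\Delta_h$ be the mean of $g$ when that coordinate is standard normal, minus its mean when the coordinate has its true law. Then $\Var_\theta\,g\le\sum_hE_\theta v_h$ by the Efron--Stein inequality, and $\frac d{d\theta}E_\theta g=\sum_hE_\theta\Delta_h$.

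Expand $g$ in the $h$-th coordinate around the realized point $\xi$, to order three for $v_h$ and to order five for $\Delta_h$. Terms of order at most two cancel in $\Delta_h$, because the first two moments agree. On the event $|\xi_h|\le2$, the eighth moment bound gives
\[
v_h\le c\sum_{d=1}^3|\partial_h^dg(\xi)|^2+cL_*^2w_h^8,\qquad
|\Delta_h|\le c\sum_{d=3}^5|\partial_h^dg(\xi)|+cL_*w_h^6 .
\]
This event has probability at least $3/4$ and is independent of $v_h$ and $\Delta_h$. So $E_\theta v_h$ and $E_\theta|\Delta_h|$ are at most $4/3$ times the expectations of the right hand sides. Sum over $h$ and use (\ref{eq:deriv}). $\Box$

\bigskip
The constants do not depend on the number of innovations. In every use below, $g$ and $\beta$ are bounded continuous functions of $(F,e)$, and the partial sums defining a linear matrix converge in mean square under each $E_\theta$. The conclusions of Lemma \ref{lem:compare} therefore extend to infinitely many innovations by bounded convergence.

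Call a matrix $B$ with $n$ rows and at most $2r$ columns {\em tame} if it depends on $F$ only, $\|B\|\le1$, and $\|\iota_k'B\|\le b_k$ for all $k$. The matrices $G_1/c$ and $G_2/c$ are tame, and $G/K$ agrees with a tame matrix on $\Omega_K$.

\begin{lemma}\label{lem:row}
Suppose that A1 holds. Let $W$ be a smoothed word of length $m\ge0$, let $B$ be tame, and let $a$ be a unit vector that depends on $F$ only. In setting (I), for every $\theta$ and $k$,
\[
E_\theta(\iota_k'WBa)^2\le c^{m+1}(\ell_k^2+1/n),\qquad E_\theta\|\iota_k'WB\|^2\le c^{m+1}\rho_k^2 .
\]
\end{lemma}

\paragraph{Proof.}
Put $v=Ba$ and $\lambda_k=\ell_k+n^{-1/2}$. Let $\omega_k(m)$ be the largest value of $E_1|\iota_k'Wv|$ over smoothed words of length $m$. Clearly $\omega_k(0)\le b_k$. We claim that for $m\ge1$,
\begin{equation}\label{eq:rec}
\omega_k(m)\le c_1^m\lambda_k+\sum_{d=0}^{m-2}c_1^{m-d}\sum_l\pi_{kl}\,\omega_l(d).
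\end{equation}
If $W$ starts with $\bar P$ or $\bar S$, then $|\iota_k'Wv|\le c^mb_k$. So let $W=\bar YW_0$. By Lemma \ref{lem:compare}(a), $\iota_k'Wv$ has standard deviation at most $c^mn^{-1/2}$, and it remains to bound its Gaussian mean. Take $k=t$. The case $k=i$ is the same with $\Phi$ in place of $\Gamma$.

Under $E_1$, adding an independent centered Gaussian matrix to $e$ produces iid $\cN(0,M)$ entries. Hence $E_1\|e\|\le\sqrt M(\sqrt N+\sqrt T)$. By Gaussian concentration, $\|Y\|\ge\sqrt{2M}+x$ has probability at most $\exp(-nx^2/2M)$. Replacing the first letter $\bar Y$ by $Y$ thus changes the mean by at most $c^m/n$.

Now apply Gaussian integration by parts to $\iota_t'YW_0v=n^{-1/2}\sum_ie_{it}(W_0v)_i$. This replaces $e_{it}$ by the derivative with respect to $e$ in the direction $E(e_{it}e)$, a matrix of norm at most $M$. The resulting expression is bounded by $c^m$, so the event $\|Y\|\ge K$ contributes at most $c^m/n$. On the open set $\|Y\|<K$ we have $\bar Y=Y$, and there is one term for each factorization $W_0=W_1\bar YW_2$. With $y=W_2v$, that term is
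\[
\frac1n\sum_s\Big\{y_s\sum_{i,j}(\Gamma_{ts})_{ij}(W_1)_{ij}+\sum_{i,j}(W_1)_{is}(\Gamma_{ts})_{ij}\,y_j\Big\}.
\]
In absolute value, the first inner sum is at most $N\|\Gamma_{ts}\|\|W_1\|$ and the second is at most $\|W_1\|\|\Gamma_{ts}\|\|y\|$. By A1(ii), the term is bounded by
\[
M\|W_1\|\Big(\sum_s\pi_{ts}|y_s|+\|y\|/n\Big).
\]
If $W_2$ has length $d\le m-2$, then $\|W_1\|\le c^{m-d}$ and $E_1|y_s|\le\omega_s(d)$. This proves (\ref{eq:rec}).

By (\ref{eq:ell}), $\sum_l\pi_{kl}\lambda_l\le2\lambda_k$. Induction in (\ref{eq:rec}) then gives $\omega_k(m)\le(4c_1)^m\lambda_k$. Lemma \ref{lem:compare}(a) transfers the bound on the mean to $E_\theta$ and bounds the variance, which proves the first claim.

Since $a$ is arbitrary, the first claim gives $\|E_\theta\iota_k'WB\|^2\le c^{m+1}(\ell_k^2+1/n)$. Each of the at most $2r$ coordinates of $\iota_k'WB$ has variance at most $c^{m+1}/n$. The second claim follows. $\Box$

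\paragraph{Proof of Lemma \ref{lem:key}.}
It is enough to bound the first absolute moment for one smoothed word $W$ of length $m$ containing $\bar S$ by $c^m$ times the stated rate without $\delta$. For (i) and (ii) this is done given $F$. Indeed, on $\Omega_K$ the series equals its smoothed version, and $\sum_{m\ge1}\delta^mc_0^mc^{c_0m}=O(\delta)$. Markov's inequality then applies, and $K$ can be taken arbitrarily large.

Part (i) follows from the first claim of Lemma \ref{lem:row}. For (ii), use (\ref{eq:split}) to write $W=W_1G_1G_2'W_2$, and put
\[
p=G_1'W_1'\iota_k,\qquad q=G_2'W_2\iota_l .
\]
Then $\|\iota_k'W\|\le c^m\|p\|$ and $\iota_k'W\iota_l=p'q$. The transpose of a word is a word, so Lemma \ref{lem:row} gives
\begin{equation}\label{eq:pq}
E_\theta(\|p\|^2\mid F)\le c^m\rho_k^2,\qquad E_\theta(\|q\|^2\mid F)\le c^m\rho_l^2 .
\end{equation}
The Cauchy--Schwarz inequality yields (ii).

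For (iii) and (iv) we work in setting (II). Replacing $\xi$ by $-\xi$ changes the signs of $\bar Y$ and $\bar S$ and leaves $\bar P$ unchanged. This is the same as conjugating each letter by $\diag(I_T,-I_N)$. Hence $\iota_t'Wv$ and $\iota_t'W\iota_i$ are odd in $\xi$ and have mean zero under $E_1$. Lemma \ref{lem:compare}(a) now gives $E_0(\iota_t'Wv)^2\le c^m/T$, which is (iii).

For (iv), take $k=t$ and $l=i$. Under every $E_\theta$, the matrices $F$ and $e$ remain independent and $E_\theta\|F_s\|^2$ is unchanged. By (\ref{eq:pq}) and (\ref{eq:ell}), $E_\theta(\|p\|^2+\|q\|^2)\le c^m(\ell_i^2+r/T)$. The matrices $G_1'W_1'$ and $G_2'W_2$ are $c^m$-regular and have $2r$ rows. Lemma \ref{lem:compare}(b) gives
\[
E_0(p'q)^2\le c^mT^{-1}(\ell_i^2+r/T).\qquad\Box
\]

\section*{Proof of Results in Section 4}

\paragraph{Proof of Proposition \ref{prop:wald}.}
Write $\Gamma=\Gamma_{tt}$ and $\Sigma=V'\Gamma V$, whose eigenvalues lie in $[1/M,M]$. Let $\dot V$ be the lower right $N\times r$ block of $QYSG$. By Lemma \ref{lem:series}(ii) and Lemma \ref{lem:key}(ii), with errors measured in norm,
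\begin{gather*}
Z_t=Z_t^\circ+\delta\dot V'e_t+O_p(\delta\eps\sqrt r),\qquad \|\delta\dot V'e_t\|=O_p(\eps\sqrt r),\\
(\check V'\Gamma\check V)^{-1}=\Sigma^{-1}-\delta\Sigma^{-1}(\dot V'\Gamma V+V'\Gamma\dot V)\Sigma^{-1}+O_p(\delta^2).
\end{gather*}
Since $\|Z_t^\circ\|=O_p(\sqrt r)$ and $\delta\le\eps$, it follows that $J_t-J_t^\circ=2\delta n\,p'q+O_p(\eps^2r)$, where
\[
p=\Sigma^{-1}V'e_t/\sqrt n,\qquad q=\dot V'(e_t/\sqrt n-\Gamma Vp).
\]
Here $e_t/\sqrt n$ is the lower block of $Y\iota_t$. Replace all letters by their smoothed versions and work in setting (I). Then $p$ and $q$ are $c$-regular matrices with $r$ rows applied to $\iota_t$. Lemma \ref{lem:row}, with $B=(0,V')'$ and with $B=G_1/c$, gives $E_\theta(\|p\|^2+\|q\|^2)\le c\rho_t^2$. Also, $p$ is odd and $q$ is even in $\xi$, so $E_1p'q=0$. By Lemma \ref{lem:compare}(b), $p'q=O_p(n^{-1/2}\rho_t)$. Hence $\delta n\,p'q=O_p(\eps\sqrt r)$. The remaining claims follow on dividing by $\sqrt r$. $\Box$

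\paragraph{Proof of Proposition \ref{prop:sharp}.}
In these designs $S=\cD(URV')$, where $R=(F'F/T)^{-1/2}$ and $\|R-I_r\|\pconv0$. Let $\Psi=e(I_N-VV')e'$. It is Wishart with $N-r$ degrees of freedom and is independent of $(eV,F)$. Let $x$ be its $t$-th column, and let $u$ be the $t$-th unit vector in $\mathbb R^T$. Then
\[
x=(N-r)u+z,\qquad Ez=0,\qquad Ezz'=(N-r)(I_T+uu').
\]
Given $e_t$, the entries $z_s$ with $s\ne t$ are iid normal with variance $\Psi_{tt}=N(1+o_p(1))$.

We have $\delta\dot V'e_t=RU'x/\sqrt{T\mu}$. For a unit vector $a$ that depends on $F$ only, the expansion of $Z_t$ in the previous proof becomes
\[
a'Z_t=a'Z_t^\circ+\frac{N-r}{T\sqrt\mu}\,a'R^2F_t+O_p(\delta+\delta\eps\sqrt r).
\]
Here $a'Z_t^\circ$ is standard normal and independent of $F$. In (i), $\mu\to\infty$ implies $(N-1)/(T\sqrt\mu)\to c$. In (ii), the middle term tends to $\sqrt c$. In both cases the last term is $o_p(1)$, which proves (i) and (ii).

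For (iii), note that $J_t-J_t^\circ=n\,\iota_t'Y(\tilde P-P)Y\iota_t$. The term of order $\delta$ is $O_p(\eps\sqrt r)=o_p(\sqrt r)$ by the previous proof. The terms of order $\delta^3$ and higher sum to $O_p(\delta^3r)=o_p(r/\mu)$ by Lemma \ref{lem:key}(ii). By (\ref{eq:kato}), the coefficient of $\delta^2$ in $\tilde P$ is
\[
S^2YQYQ+QYQYS^2+QYS^2YQ-SYQYS-SYSYQ-QYSYS .
\]
With $\zeta=Z_t^\circ$, its contribution to $J_t-J_t^\circ$ is $1/(N\mu)$ times
\[
2\zeta'R^2V'e'(I_T-UU')x+\|RU'x\|^2-\zeta'RU'\Psi UR\zeta-2\zeta'RU'eVRU'x .
\]
Now $\|\zeta\|$ and $\|U'eV\|$ are $O_p(\sqrt r)$, while $\|x\|\le\|\Psi\|=O_p(N)$ and $\|U'x\|=O_p(\sqrt{Nr})$. By independence, $\|V'e'(I_T-UU')x\|=O_p(N\sqrt r)$. So the fourth term is $O_p(r\sqrt{Nr})=o_p(Nr)$, and replacing $R$ by $I_r$ in the others costs $o_p(Nr)$.

For the first term, $eV\zeta$ is the $t$-th column of $eVV'e'$. It has mean $ru$ and covariance matrix $r(I_T+uu')$, and it is independent of $x$. As $\|U_t\|^2=(r/N)(1+o_p(1))$,
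\[
\zeta'V'e'(I_T-UU')x=r(N-r)(1-\|U_t\|^2)+O_p(r\sqrt N+N\sqrt r)=Nr(1+o_p(1)).
\]
For the second, conditional normality gives $\|U'z\|^2=Nr(1+o_p(1))$. Hence
\[
\|U'x\|^2=(N-r)^2\|U_t\|^2+\|U'z\|^2+O_p(N\sqrt r)=2Nr(1+o_p(1)).
\]
For the third, $\zeta'U'\Psi U\zeta$ is $\|\zeta\|^2$ times a $\chi^2_{N-r}$ variable, and so equals $Nr(1+o_p(1))$. Collecting terms,
\[
J_t=J_t^\circ+(3+o_p(1))\,r/\mu+o_p(\sqrt r).
\]
Since $J_t^\circ\sim\chi_r^2$, this proves (iii). $\Box$

\section*{Proof of Results in Section 5}

\paragraph{Proof of Proposition \ref{prop:omit}.}
As in (\ref{eq:exact}), $\tF_t-H'F_t=(\tL'\tL)^{-1}\tL'e_t$. Thus $Z_t^{(1)}=\check V'e_t$ with $\check V=\tilde V(V_{(1)}'\tilde V)^{-1}$. Let $\gamma=(1+\mu_{r_1+1})^{1/2}$ and write
\[
X/\gamma=F_{(1)}(\Lambda_{(1)}/\gamma)'+e^*,\qquad e^*=(e+F_{(2)}\Lambda_{(2)}')/\gamma .
\]
This is a model with $r_1$ factors and the same singular vectors as $X$. Its value of $\delta$ is $\delta_1=\eps_1\sqrt{T/n}\to0$. The factors $F_{(1)}$ inherit the eigenvalue bounds in A2, and $\|e^*\|=O_p(\sqrt n)$. Lemma \ref{lem:series} is deterministic and gives
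\[
a'(Z_t^{(1)}-V_{(1)}'e_t)=\sqrt n\,\iota_t'Y\cR^*v,\qquad v=(0,a'V_{(1)}')',
\]
where $\cR^*$ is a remainder series in $\delta_1$ and the letters of the new model.

In setting (II), $e^*$ is linear in $\xi$, and its covariance matrix has norm at most $(M+M\mu_{r_1+1})/\gamma^2=M$. Enlarge $w_h$ to cover the coefficients of $e^*$ in the same way as those of $e$. Then (\ref{eq:w}) still holds, and Lemma \ref{lem:reg} applies to words that contain both $\varphi(Y)$ and $\varphi(\cD(e^*)/\sqrt n)$. The proof of Lemma \ref{lem:key}(iii) used only regularity and the change of sign under $\xi\mapsto-\xi$. It did not use A1(ii) or the independence of the factors and the errors. Hence $\iota_t'Y\cR^*v=O_p(\delta_1T^{-1/2})$, and the result follows. $\Box$

\begin{thebibliography}{99}
\bibitem{b03} Bai, J. (2003). Inferential theory for factor models of large dimensions. {\em Econometrica} 71, 135--171.
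\bibitem{bn02} Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. {\em Econometrica} 70, 191--221.
\bibitem{bn23} Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. {\em Journal of Econometrics} 235, 1893--1916. arXiv:2109.03773.
\bibitem{blm} Boucheron, S., Lugosi, G. and Massart, P. (2013). {\em Concentration Inequalities}. Oxford University Press.
\bibitem{ch} Chatterjee, S. (2006). A generalization of the Lindeberg principle. {\em Annals of Probability} 34, 2061--2076.
\bibitem{cy} Choi, J. and Yuan, M. (2024). High dimensional factor analysis with weak factors. arXiv:2402.05789.
\bibitem{fyz} Fan, J., Yan, Y. and Zheng, Y. (2024). When can weak latent factors be statistically inferred? arXiv:2407.03616.
\bibitem{fr} Freyaldenhoven, S. (2022). Factor models with local factors: determining the number of relevant factors. {\em Journal of Econometrics} 229, 80--102.
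\bibitem{juy} Jiang, P., Uematsu, Y. and Yamagata, T. (2023). Revisiting asymptotic theory for principal component estimators of approximate factor models. arXiv:2311.00625.
\bibitem{ka} Kato, T. (1966). {\em Perturbation Theory for Linear Operators}. Springer.
\bibitem{ky} Knowles, A. and Yin, J. (2013). The isotropic semicircle law and deformation of Wigner matrices. {\em Communications on Pure and Applied Mathematics} 66, 1663--1749.
\bibitem{lls} Li, H., Li, Q. and Shi, Y. (2017). Determining the number of factors when the number of factors can increase with sample size. {\em Journal of Econometrics} 197, 76--86.
\bibitem{lp} Lytova, A. and Pastur, L. (2009). Central limit theorem for linear eigenvalue statistics of random matrices with independent entries. {\em Annals of Probability} 37, 1778--1840.
\bibitem{ly} Lyu, Z. and Yuan, M. (2025). Weak factor analysis via temporally weighted PCA. arXiv:2508.15675, revised October 2026.
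\bibitem{mw} Moon, H. R. and Weidner, M. (2017). Dynamic linear panel regression models with interactive fixed effects. {\em Econometric Theory} 33, 158--195.
\bibitem{on} Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. {\em Journal of Econometrics} 168, 244--258.
\bibitem{sw} Stock, J. H. and Watson, M. W. (2002). Forecasting using principal components from a large number of predictors. {\em Journal of the American Statistical Association} 97, 1167--1179.
\bibitem{xia} Xia, D. (2021). Normal approximation and confidence region of singular subspaces. {\em Electronic Journal of Statistics} 15, 3798--3851.
\bibitem{zbc} Zhang, Y., Barigozzi, M. and Cho, H. (2026). Simultaneous inference for high-dimensional factor models. arXiv:2612.33966.
\end{thebibliography}
\end{document}
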